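\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\HP}{H_{\mathrm{P}}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\poly}{\mathrm{poly}}

\title{Ising formulations of NP problems with a quadratic adiabatic speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial time map from Boolean circuits with $n$ inputs to Ising models with polynomially many spins and polynomially bounded integer couplings. If the circuit accepts exactly one input, then adiabatic quantum optimization, with a uniform transverse field and a linear ramp, follows the ground state and finds that input in time $2^{n/2}$, up to a factor polynomial in the circuit size. With randomized classical preprocessing, the same running time holds for every NP problem with $n$-bit witnesses. Under the randomized strong exponential time hypothesis, this is faster than any classical algorithm, both for satisfiability and for some problems in P. We assume exact couplings and no noise.
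\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Quantum Adiabatic Optimization}
In its plainest form, adiabatic quantum optimization (AQO) \cite{farhi} starts $N$ spins in the ground state of $H_0$ and evolves them for a time $T$ under
\begin{equation}\label{ramp}
H(s)=(1-s)H_0+s\HP,\qquad s=t/T,
\end{equation}
where
\begin{equation}\label{ising}
H_0=-h_0\sum_i\sigma_i^x,\qquad \HP=-\sum_{i<j}J_{ij}\sigma^z_i\sigma^z_j-\sum_ih_i\sigma^z_i .
\end{equation}
We call this the \emph{standard protocol}. Its only real freedom is the choice of the classical Ising model $\HP$.

Lucas \cite{lucas} wrote down such a model for each of Karp's 21 NP-complete problems. His motivation was that $T$, although presumably exponential, might have a smaller exponent than classical algorithms do. He did not study spectral gaps, and closed by calling for formulations with larger ones. He also asked whether Ising AQO could be faster than classical algorithms on some problem in P. This paper takes up these questions.

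\subsection{Provable Speedups}
Grover's algorithm finds an $n$-bit witness with about $2^{n/2}$ evaluations of a verifier \cite{grover}. Its adiabatic version \cite{roland,vandam} departs from the standard protocol in two ways. Both Hamiltonians are $n$-body projectors, and the schedule must slow down at an avoided crossing of width $2^{-n/2}$. With a linear ramp it takes time $2^n$ \cite{albash}.

Braida et al.\ \cite{braida} extended this algorithm to an Ising $\HP$, keeping the projector as $H_0$. Their schedule needs the position of the crossing, which they show is NP-hard to find. They ask whether a purely adiabatic algorithm can reach Grover's running time without solving a hard problem first. Other proposals use one lattice site per candidate solution \cite{hen}, or use an anneal as the oracle inside Grover's circuit \cite{yan}.

General simulation theorems do not settle the matter. Adiabatic simulation of circuits \cite{aharonov} raises the running time to a power, which erases a quadratic gain. Perturbative gadgets reduce two-body stoquastic Hamiltonians to the transverse field Ising model \cite{bh}, but with polynomial couplings their errors are inverse polynomial, far larger than the width of the crossing. Superpolynomial speedups are known for black-box cost functions \cite{ghv,leng,zheng}; those functions are not explicit two-body Ising models.

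\subsection{The Goal of This Paper}
We show that the choice of $\HP$ alone is enough to give the standard protocol Grover's speedup.

\begin{theorem}\label{main}
There is a constant $c$ and a polynomial time algorithm which takes a Boolean circuit $\Psi$, with $n$ inputs and size $S\ge\max(n,2)$, and returns Hamiltonians (\ref{ising}) on at most $S^c$ spins, where $h_0,h_i,J_{ij}$ are integers of magnitude at most $S^c$. If $\Psi$ accepts exactly one input $u^*$, then:
\begin{enumerate}
\item[(a)] $\HP$ has a unique ground state, from which $u^*$ can be read in polynomial time;
\item[(b)] the spectral gap of $H(s)$ is at least $S^{-c}2^{-n/2}$ for all $0\le s\le1$;
\item[(c)] if $T\ge S^c2^{n/2}/\epsilon$, then the state evolving under the linear ramp (\ref{ramp}) stays within distance $\epsilon$ of the instantaneous ground state, up to a phase.
\end{enumerate}
\end{theorem}

Rescaling so that all couplings are at most 1 only changes the polynomial factors in (b) and (c). Classical randomness removes the promise of a unique solution.

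\begin{corollary}\label{many}
Given $p>0$ and a circuit of size $S$ which accepts at least a fraction $p$ of its inputs, one can find an accepted input with probability at least $2/3$ using $\poly(S)$ randomized classical time and runs of the standard protocol on $\poly(S)$ spins, with couplings at most 1 and total duration $p^{-1/2}\poly(S)$.
\end{corollary}

The idea is to let the system tunnel between two wells, one containing a known string and the other containing $u^*$. The tunneling amplitude is about $2^{-n/2}$, so the wells must have equal energy to that accuracy. Normally they do not, since virtual spin flips shift each well by an amount which depends on the configuration (compare \cite{altshuler}). We encode the circuit so that perturbation theory up to order $n$ cannot see the truth tables of its gates, or the values on its wires. The two wells then receive the same shift. They stay in resonance over an inverse polynomial range of $s$, so we never need to locate a crossing.

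Several ingredients have precedents. We store computational histories as in \cite{kitaev,bbt}, and the tunneling step is a spatial search \cite{childs}. The penalty allowing one or two particles is modeled on \cite{bh}, and Dickson \cite{dickson} used ancilla spins to steer perturbative energies. The way we hide truth tables is in the spirit of the twisted graphs of Cai, F\"urer and Immerman \cite{cfi}.

Throughout, $f\lesssim g$ means $f\le S^{\mathrm{O}(1)}g$, with an absolute constant in the exponent, and $f\asymp g$ means $f\lesssim g\lesssim f$. Logarithms have base 2.

\subsection{What Does This Say About Experimental Devices?}
The theorem concerns an ideal closed system. The resonance relies on certain couplings being equal, and we prove nothing about control errors larger than about $1/T$. The exponent $c$ is large, and some spins have high degree. So the construction shows what the protocol can do in principle; it is not a proposal for present hardware.

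\section{Linear Ramps}
Let $E_0\le E_1\le\cdots$ be the energy levels, and $\Delta=E_1-E_0$ the gap. A linear ramp through an ordinary avoided crossing needs $T\sim\Delta^{-2}$. We first show that $T\sim\Delta^{-1}$ is enough if the gap changes slowly relative to its own size.

\begin{lemma}\label{adiabatic}
Let $H_0,\HP$ be real symmetric with norms at most $B$, where $B\ge2$. Suppose that for all $s,s'\in[0,1]$,
\begin{equation}\label{three}
\Delta(s)\ge\Delta_*,\qquad E_2(s)-E_0(s)\ge1/B,\qquad \Delta(s')\le B\Delta(s)\ \text{ if }|s-s'|\le1/B,
\end{equation}
where $0<\Delta_*\le1$. Then under (\ref{ramp}) the distance from the ground state, up to a phase, never exceeds $\poly(B,\log(B/\Delta_*))/(T\Delta_*)$.
\end{lemma}

\begin{proof}
Let $\phi(s)$ be the real normalized ground state, and let $\xi=(H-E_0)^{-1}\phi'$, with the inverse taken on $\phi^\perp$. We integrate by parts as usual \cite{jrs}. If $\mathcal U$ is the propagator of $T(H-E_0)$, then
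\[
(\mathcal U^\dagger\phi)'=\mathcal U^\dagger\phi'=\frac{(\mathcal U^\dagger\xi)'-\mathcal U^\dagger\xi'}{\mathrm iT}.
\]
The error is therefore at most $(2\max\|\xi\|+\max\|\xi'\|)/T$. Where $\Delta\ge1/(10B)$, both norms are at most $\poly(B)$.

Now suppose that $\Delta(s_0)<1/(10B)$, and put $r=1/(20B^2)$. Integrate the resolvent around the circle of radius $1/(2B)$ about $E_0(s_0)$. This gives a rank two projector $\Pi(s)$, analytic for complex $|s-s_0|\le r$. Thus $\Theta=(H-\frac12\mathrm{tr}\,H\Pi)\Pi$ is analytic there, with norm $\mathrm O(B)$. For real $s$, if $\phi_1$ is the first excited state,
\[
\Theta=\tfrac12\Delta\,\big(|\phi_1\rangle\langle\phi_1|-|\phi\rangle\langle\phi|\big).
\]
The Taylor polynomial of $\Theta$ of degree $d=\mathrm O(\log(B/\Delta_*))$ is accurate to $\Delta_*$ for $|s-s_0|\le r/2$. By (\ref{three}), its norm is at most $2B\Delta(s_0)$ on a real interval of length $r/2$ containing $s_0$. Markov's inequality for derivatives of polynomials, applied to matrix elements between unit vectors, gives $\|\Theta'\|,\|\Theta''\|\le\poly(B,d)\Delta$ at $s_0$.

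The vectors $\phi,\phi_1$ are eigenvectors of $\Theta$ whose eigenvalues are isolated by at least $\Delta/2$. Perturbation theory for $\Theta$ therefore bounds $\|\phi'\|$, $\|\phi''\|$, $\|\phi_1'\|$ and $|\Delta'|/\Delta$ by $\poly(B,d)$. Finally,
\[
\xi=\Delta^{-1}\langle\phi_1,\phi'\rangle\,\phi_1+(H-E_0+\Pi)^{-1}(1-\Pi)\phi' .
\]
The operator in the last term and its derivative have norm at most $\poly(B)$. Hence $\|\xi\|,\|\xi'\|\le\poly(B,d)/\Delta$.
\end{proof}

\section{The Hamiltonian}
We work with bits $x=(1+\sigma^z)/2$, and take
\begin{equation}
\HP=H_A+H_B+H_C .
\end{equation}
The term $H_A$ imposes constraints, $H_B$ is a potential on the configurations which satisfy them, and $H_C$ couples these configurations to auxiliary spins. We set $h_0=1$ for now and clear denominators at the end.

We may assume that $n$ is even, by adding an input which must be 0. If $u^*$ can be found in polynomial time, then $n$ independent spins in local fields prove Theorem \ref{main}. We may therefore assume that $u^*\ne0$, and that $2^n$ exceeds any fixed polynomial in $S$ that we need.

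\subsection{Tapes}
Let $k=n+2$. A \emph{block} is an array of bits $x_{t,\lambda}$, with $k+1$ \emph{columns} $t$ and eight \emph{rails} $\lambda\in\{0,1\}^3$. It comes with a permutation $\pi$ of $\{0,1\}^3$, and has six \emph{ports}. The three \emph{inlets} sit in the first column and assign to rail $\lambda$ the three bits of $\lambda$. The three \emph{outlets} sit in the last column and assign to it the three bits of $\pi(\lambda)$.

A \emph{tape} $Y$ consists of a start bit $a_Y$, a sequence of blocks, and an end bit $b_Y$. The start and end bits also count as columns. The ports of all tapes are partitioned into \emph{nets}, and some inlets are declared \emph{grounded}.

Let $\nu_t$ be the number of 1s in column $t$. For a port $p$, let $\nu_p^0$ and $\nu_p^1$ count those 1s in its column to which $p$ assigns the value 0 and 1. Define
\begin{align}
U_1={}&5\sum_t\nu_t(\nu_t-1)+{\sum_t}'\sum_\lambda x_{t+1,\lambda}(1-x_{t,\lambda})+{\sum_t}''\nu_{t+1}(1-\nu_t)\notag\\
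&+\sum_{p\ne q\text{ in one net}}\nu_p^0\nu_q^1+\sum_{p\text{ grounded}}\nu_p^1 .\label{U1}
\end{align}
Here $\sum'$ runs over consecutive columns within a block, and $\sum''$ over the remaining consecutive columns of a tape. A term of $\sum''$ is negative only if $\nu_t\ge2$, and the first sum then strictly outweighs it. So $U_1$ is a non-negative integer. It vanishes exactly when the occupied columns of each tape form an initial segment, each block uses a single rail, the occupied ports of each net agree, and occupied grounded inlets have value 0.

We use ten tapes: $X_j$, $I_j$, $Z_j$ for $j\in\mathbb Z_3$, and a tape $O$ consisting of a single bit $a_O=b_O$. Unless we say otherwise, each permutation is the identity, each inlet is grounded, and each port is a net by itself. A block with grounded inlets and $\pi$ the identity is \emph{idle}.

Take a reversible circuit of $\mathrm O(S)$ three-bit gates, with ancillas set to 0, which computes the two bits $1-\Psi(u)$ and $[u\ne0]$ from the input $u$ \cite{toffoli}. A last gate either swaps these bits or does nothing, and so selects one as the output. The tape $X_j$ has the following blocks, in order.
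\begin{itemize}
\item One idle block.
\item $n/2$ \emph{input blocks}. Each has two ungrounded inlets, which hold two bits of $u$.
\item One block for each gate, with $\pi$ equal to that gate. Each wire is a net joining an outlet to a later, ungrounded inlet. Fresh ancillas are grounded inlets.
\item A \emph{check block}, whose first inlet is grounded and also shares a net with the output. It can be entered only if the output is 0.
\item $n$ idle blocks, called \emph{guide blocks}.
\end{itemize}
We select the output $[u\ne0]$ on $X_0$ and $X_1$, and $1-\Psi(u)$ on $X_2$. Thus $X_j$ can be filled with just one input $u_j$, where
\begin{equation}
u_0=u_1=0,\qquad u_2=u^* .
\end{equation}
Let $L$ be the number of columns of $X_j$, and put $\kappa=1/(60000L^2)$. We may assume that $2^{-n/2}\le\kappa/4$.

The tapes $I_j$ and $Z_j$ are long, and have no inputs. Each consists of many idle blocks, a \emph{switch block}, a check block which tests the first outlet of the switch block, and many more idle blocks. The switch permutation is the identity on $I_1$ and $Z_2$. On the other four tapes it flips the first bit, so they cannot enter their check blocks. All six tapes have the same number $\ell$ of columns before the check block, with $\kappa^{-3}\le\ell\le2\kappa^{-3}$, and the same total number of columns, between $10\ell$ and $11\ell$. The $n$ blocks following the check block of $I_j$ are its guide blocks.

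Finally, for $i=1,\ldots,n$, we form a net from the $i^{\rm th}$ input inlet of $X_j$ and the first outlets of the $i^{\rm th}$ guide blocks of $X_{j+1}$ and $I_j$. When either of these two tapes is full, $X_j$ can only use the input 0.

\subsection{Legal Configurations}
Call the pairs $\{O,I_j\}$, $\{I_j,X_j\}$, $\{X_j,X_{j+1}\}$ and $\{X_j,Z_j\}$ \emph{compatible}. Let $a$ be the sum of all ten start bits, and $b$ the sum of the end bits of the seven tapes other than the $Z_j$. We set
\begin{equation}
H_A=R^2\Big[U_1+(a-1)(a-2)+(b-1)(b-2)+\sum_{\{Y,Y'\}\text{ not compatible}}a_Ya_{Y'}\Big],
\end{equation}
where $R$ is a large integer fixed below. A configuration with $H_A=0$ is \emph{legal}. It has $1\le b\le a\le2$. So some tape other than a $Z_j$ is full, and at most one further tape, compatible with it, is non-empty.

Let $\G$ be the graph of legal configurations, with edges given by single bit flips. Let $o$ be the configuration in which only $O$ is occupied. Let the \emph{hub} $w_j$ be the one in which only $X_j$ is occupied, and let $\omega$ be the one in which $X_2$ and $Z_2$ are full. A \emph{stub} is a dead-end path with $\ell$ vertices. Four tapes can grow from each hub, with these results:
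\begin{center}
\begin{tabular}{c|llll}
 & $I_j$ & $Z_j$ & $X_{j-1}$ & $X_{j+1}$\\\hline
$w_0$ & stub & stub & path of $<L$ vertices & bridge to $w_1$\\
$w_1$ & long path to $o$ & stub & bridge to $w_0$ & bridge to $w_2$\\
$w_2$ & stub & long path to $\omega$ & bridge to $w_1$ & truncated bridge
\end{tabular}
\end{center}
Along the long path from $o$, the tape $I_1$ fills, $O$ empties, $X_1$ fills with input 0, and $I_1$ empties. Both long paths have between $10\ell$ and $30\ell$ vertices. Two more stubs, formed by $I_0$ and $I_2$, are attached to $o$.

On the \emph{bridge} from $w_j$ to $w_{j+1}$, the tape $X_{j+1}$ first grows freely. This gives a tree which branches four ways at each input block. One of its $2^n$ branches passes the check and fills the tape, after which $X_j$ empties along a simple path. The two bridges are isomorphic. The tree growing from $w_2$ is the same, except that its accepted branch is stopped in a guide block, because $u^*\ne0$. The growth of $X_2$ from $w_0$ must use input 0, and is stopped at the check block. This accounts for all of $\G$.

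We split $\G$ into three parts. The \emph{entry} consists of the configurations with $O$ or some $I_j$ non-empty. The \emph{exit} consists of those with some $Z_j$ non-empty. The rest is the \emph{ring}. Deleting the hubs from the ring leaves four trees, which we call \emph{arms}.

\subsection{Potentials and Control Spins}
Let $\mathcal T_j$ be the set of first columns of the input blocks of $X_j$. We take
\begin{equation}
H_B=\sum_j\Big[b_{X_{j-1}}\sum_{t\in\mathcal T_j}(\nu_{t-1}-\nu_{t+1})+v(2-a)b_{X_j}+2a_{I_j}-\tfrac12b_{Z_j}\Big]+9(2-a)a_O .
\end{equation}
On $\G$ this equals 1 at each branching vertex of an arm and at its four children. It equals $v$ at the hubs, 9 at $o$, 2 on the rest of the entry, $-\frac12$ at $\omega$, and 0 elsewhere.

Write $\A=\sum_i\sigma^x_i$. The restriction of $2-\A+H_B$ to a bridge, without its hubs, does not involve $v$; we will see in Section \ref{secred} that it is positive definite. Let $g$ be the sum of the diagonal entries of its inverse at the two vertices next to the hubs. We choose $v$ to be an integer multiple of $\kappa$ with
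\begin{equation}\label{v}
4\kappa\le g-v\le5\kappa .
\end{equation}
We can compute $g$ in polynomial time, without knowing $u^*$, by eliminating vertices from the leaves inward: subtrees which hang from the accepted branch at the same depth are identical. We will also see that $1\le g\le2$, so that $0<v<2$.

Lastly, we add $13R$ \emph{control} bits $x_c$, with energy
\begin{equation}
H_C=\sum_c(R+R^2f_c)\,x_c .
\end{equation}
For each $j$, there are $2R$ controls with $f_c=1-a_{I_j}$. For the other $7R$ controls, $f_c$ is the Hamming distance of the tape configuration from $o$. Each $f_c$ is affine, so $\HP$ is quadratic. From now on, a legal configuration also has all controls equal to 0.

Let $M=\poly(S)$ be the number of tape bits. We take $R$ to be a sufficiently large fixed power of $M$. The number of spins is $N=M+13R$, and multiplying $H_0$ and $\HP$ by $4/\kappa$ makes all couplings integers. The configuration $\omega$ has energy $-\frac12$, and all others have energy at least 0. The input blocks of $X_2$ in $\omega$ hold $u^*$. This proves part (a) of Theorem \ref{main}.

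\section{The Gap Away from Resonance}
It is convenient to put $\tau=s/(1-s)$ and to study
\begin{equation}
\KK(\tau)=2-\A+\tau\HP=2+H(s)/(1-s).
\end{equation}
Until Section \ref{secend}, $E_i$ and $\Delta$ refer to $\KK$. The resonance will occur near $\tau=1$.

\subsection{Strong Transverse Field}
\begin{lemma}\label{strong}
If $\tau\le M^{-3}$, then $\Delta\ge1$.
\end{lemma}
\begin{proof}
First let $\tau R^2\le R^{-2/3}$. Put $F_c=\tau(R+R^2f_c)/2$, so that $\tau H_C=\sum_cF_c+\sum_cF_c\sigma_c^z$. The operator $-\A+\sum_cF_c$ describes independent spins, each with gap at least 2. Let $\KK_0$ be this operator, shifted to have ground energy 0. Diagonalizing each control gives
\[
\pm\sum_cF_c\sigma^z_c\le\tfrac14\sum_c(1-\sigma_c^x)+2\sum_cF_c^2\le\tfrac14\KK_0+\mathrm O(M^2R^{-1/3}).
\]
Also $\tau\|H_A+H_B\|=\mathrm O(MR^{-2/3})$. Up to a constant, $\KK$ therefore lies between $\frac34\KK_0-\frac14$ and $\frac54\KK_0+\frac14$. Hence $\Delta\ge1$.

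Now let $\tau R^2\ge R^{-2/3}$, and omit for a moment the transverse field on the tape bits. Each tape configuration then defines a sector of independent controls, with gap at least 2. Control $c$ has ground energy $e(\tau R+\tau R^2f_c)$, where $e(y)=(y-\sqrt{y^2+4})/2$. Since $e'(y)\ge(y+2)^{-2}$,
\[
\delta\equiv e(\tau R+\tau R^2)-e(\tau R)\ge\frac1{\tau R+2}\cdot\frac{\tau R^2}{2\tau R^2+2}.
\]
Treating $\tau R^2\le1$ and $\tau R^2\ge1$ separately, we find $R\delta\ge M^3/8$.

In any sector other than $o$, $7R$ controls lie higher than in $o$ by at least $\delta$, and the other $6R$ lie lower by at most $\delta$. Since $H_A\ge0$ and $\|H_B\|=\mathrm O(M)$, such a sector lies at least $M^3/9$ above the ground energy $E_o$ of sector $o$. The omitted field has norm $M$ and vanishes within sector $o$. Its cross terms between that sector and the rest are at most $\|\psi_o\|^2+M^2\|\psi_{\rm rest}\|^2$ in magnitude. So $E_1\ge E_o+1$, while $E_0\le E_o$.
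\end{proof}

\subsection{Weak Transverse Field}
For $\tau\ge M^{-3}$ we eliminate the illegal configurations. Let $P$ project onto the legal ones, and let $Q=1-P$. The Schur complement of $\KK-E$ on $\G$ is
\begin{equation}\label{schur}
P(\KK-E)P-P\A Q\,[Q(\KK-E)Q]^{-1}Q\A P=P(\KK-E)P-\sum_{m\ge2}\Sigma_m(E).
\end{equation}
The entry $\Sigma_m(z,y)$ is a sum over all sequences of $m$ flips from $z$ to $y$ whose intermediate configurations are illegal. Each intermediate configuration contributes a positive factor $(2+\tau\HP-E)^{-1}$. Define the \emph{reduced Hamiltonian} on $\G$ by
\begin{equation}
K(\tau)=P\KK P-\frac1\tau\Big(2\sum_ja_{I_j}+7|o\rangle\langle o|\Big).
\end{equation}

\begin{lemma}\label{weak}
Let $\tau\ge M^{-3}$ and $|E|\le\tau M^7$. Then $Q(\KK-E)Q$ is positive definite, and
\begin{equation}\label{orders}
\|\Sigma_m\|\le\frac{64}\tau\Big(\frac{16}{\tau\sqrt R}\Big)^{m-2}.
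\end{equation}
The operator (\ref{schur}) differs from $K-E$ by at most $\eta=\poly(M)/\sqrt R$ in norm.
\end{lemma}
\begin{proof}
Let $\hat n=\sum_cx_c$. The diagonal part $D$ of $Q(\KK-E)Q$ is at least $\tau R(1+\hat n)/4$. Using $\pm\sigma_c^x\le\beta x_c+\beta^{-1}$ with $\beta=\sqrt{13R}$, we get $\pm\A\le4\sqrt R\,(1+\hat n)$. Hence $\|D^{-1/2}Q\A QD^{-1/2}\|\le16/(\tau\sqrt R)$. Also $\|\A P\|\le M+\sqrt{13R}\le4\sqrt R$. This proves positivity and (\ref{orders}).

It remains to evaluate $\Sigma_2$. Flips of tape bits contribute at most $4M^2/(\tau R)$. Flipping a control twice contributes a diagonal term. This term is $(\tau R)^{-1}(1+\mathrm O(M^7/R))$ if $f_c=0$, and at most $2/(\tau R^2)$ otherwise. Summing over the controls gives the claim.
\end{proof}

Let $e_0\le e_1\le\cdots$ be the eigenvalues of $K$. We have $-3-7/\tau-\tau\le e_0\le e_1\le4$, well inside the range of the lemma. Eliminating a positive definite block preserves the number of negative eigenvalues. So $|E_i-e_i|\le\eta$ for $i=0,1$. The same holds for the lowest eigenvalue after $w_1$ and $w_2$ are deleted. Since $K$ does not depend on $R$, we can make $\eta$ smaller than any inverse polynomial that arises in the analysis of $K$.

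\subsection{The Reduced Hamiltonian}\label{secred}
On the entry, apart from $o$, the potential in $K$ is
\begin{equation}
\alpha=2(\tau-1/\tau).
\end{equation}
On the exit, apart from $\omega$, it is 0. We call $\alpha$ and 0 the \emph{levels} of these two sides. For $\tau\le1$ the entry is the \emph{low} side and the exit is the \emph{high} side; for $\tau>1$ the roles are reversed. Put $\alpha_-=\min(\alpha,0)$ and $\alpha_+=\max(\alpha,0)$. The range $|\alpha|\le400\kappa^2$ is the \emph{window}. From here on, a prime on an operator means that $w_1$ and $w_2$ have been deleted.

\begin{lemma}\label{ideal}
There is $\gamma\gtrsim1$, independent of $R$, with the following properties.
\begin{enumerate}
\item[(a)] If $|\alpha|\ge200\kappa^2$, then $e_1-e_0\ge\gamma$.
\item[(b)] In the window, $K'\ge e_0+\gamma$ and $-544\kappa^2\le e_0\le\alpha_+-2\kappa^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
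Let $q_{\rm in}$ be the sum of $(\psi(z)-\psi(y))^2$ over edges meeting the entry, plus $\psi^2$ at the dead end of each entry stub, plus $(7\tau-5/\tau-1)\psi(o)^2$. Define $q_{\rm out}$ in the same way on the exit, with last term $(1-\tau/2)\psi(\omega)^2$. These last terms are non-negative on the high side, and on both sides in the window. Then
\[
\langle\psi,K\psi\rangle=q_{\rm in}+q_{\rm out}+\alpha\|\psi_{\rm entry}\|^2+q_{\rm ring},
\]
where $q_{\rm ring}$ is the form of $K$ on the ring, with 2 subtracted from the diagonal at each hub.

\emph{The arms.} Set $\tau=1$. Root each arm at its hub, using the earlier hub for a bridge, and put $\psi=0$ at the hubs. The form of $K$ on an arm is a sum of squares. An ordinary edge contributes $(\psi_{\rm child}-\psi_{\rm parent})^2$, a branching edge contributes $2(\psi_{\rm child}-\frac12\psi_{\rm parent})^2$, and a vertex with no child in the arm contributes $\psi^2$.

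From one depth to the next, the norm of $\psi$ therefore grows by at most the square root of the edge terms between them. The depth is at most $2L$, so Cauchy--Schwarz gives $K_{\rm arms}\ge1/(4L^2)$.

The inverse $G=K_{\rm arms}^{-1}$ is a sum over walks with positive weights, so its entries decrease when vertices are deleted. Its diagonal entry next to a hub lies in $[\frac12,1]$, because the diagonal of $K$ there is 2 and the form is at least $\psi^2$ there. Thus $1\le g\le2$. On a bridge, let $\varphi$ be $2^{-i}$ after $i$ branchings. Then $K_{\rm arms}\varphi\ge0$, with value 1 at the first vertex. Applying $G$ shows that its entry between the two ends is at most $2^{-n/2}$.

\emph{The ring.} Let $\psi_w$ be the vector of the three hub values, and $\mathsf J$ the adjacency matrix from hubs to arms. With $\chi=\psi_{\rm arms}-G\mathsf J\psi_w$,
\[
q_{\rm ring}=\langle\chi,K_{\rm arms}\chi\rangle+\langle\psi_w,(v-\mathsf J^{\mathsf T}G\mathsf J)\psi_w\rangle .
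\]
The off-diagonal entries of $\mathsf J^{\mathsf T}G\mathsf J$ are at most $2^{-n/2}\le\kappa/4$. Its diagonal entry is $g$ at $w_1$ and at most $g$ at $w_2$. At $w_0$ it is at most $g-1/(L(L+1))$: the short path there contributes at most $(L-1)/L$, whereas the far end of a bridge contributes at least $L/(L+1)$. Also $\|G\mathsf J\psi_w\|^2\le12L^2\|\psi_w\|^2$, so that $\|\psi_{\rm ring}\|^2\le2\|\chi\|^2+25L^2\|\psi_w\|^2$. With (\ref{v}) and our choice of $\kappa$, this gives
\[
q_{\rm ring}\ge1000\kappa^2\|\psi_{\rm ring}\|^2-6\kappa\big(\psi(w_1)^2+\psi(w_2)^2\big)\qquad(\tau=1).
\]
On the ring $0\le H_B\le2$, so $\alpha_-\le K(\tau)-K(1)\le\alpha_+$ there. Hence, for every $\tau$,
\begin{equation}\label{form}
\langle\psi,(K-\alpha_-)\psi\rangle\ge q_{\rm low}+q_{\rm high}+|\alpha|\,\|\psi_{\rm high}\|^2+1000\kappa^2\|\psi_{\rm ring}\|^2-6\kappa\big(\psi(w_1)^2+\psi(w_2)^2\big).
\end{equation}
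On the first $m$ vertices of a path leaving a hub $w$, we have $\psi(w)^2\le\frac2m\sum\psi_i^2+2m\sum(\psi_i-\psi_{i-1})^2$. Taking $m=1/(12\kappa)$ on the high side gives
\begin{equation}\label{pay}
6\kappa\big(\psi(w_1)^2+\psi(w_2)^2\big)\le q_{\rm high}+144\kappa^2\|\psi_{\rm high}\|^2 .
\end{equation}

\emph{The long paths.} On either side, let $\mu$ be the lowest eigenvalue of $q$ on the component containing $o$ or $\omega$. Then $\mu\le2-2\cos(\pi/10\ell)<\ell^{-2}\le\kappa^2$. A stub attached to a hub contributes at least $\ell^{-2}$ times its squared norm to $q$. We claim that, on the low side or in the window,
\begin{equation}\label{gain}
\mu\ge0\quad\Longrightarrow\quad(\text{level}+\mu)-e_0\gtrsim1 .
\end{equation}
Indeed, the positive normalized eigenvector $\phi$ is then concave along the long path, and vanishes at its hub. On the stubs at $o$ it is a sine wave which increases towards $o$. So its value next to the hub is at least $\max\phi/(30\ell)\gtrsim1$. Non-negativity of $q$ at $o$ or $\omega$ forces $\frac57\le\tau\le4$, so the level and the diagonal of $K$ at the hub are bounded. Giving $\phi$ a small positive value at the hub now lowers its energy by $\gtrsim1$. This proves (\ref{gain}).

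\emph{Part (a).} By (\ref{form}) and (\ref{pay}), the form of $K-\alpha_-$ is at least $q_{\rm low}$ plus $\kappa^2$ times the squared norm off the low side. If $\mu_{\rm low}\ge0$, delete the hub of the low long path. Interlacing gives $e_1\ge\alpha_-+\mu_{\rm low}$, and we apply (\ref{gain}). If $\mu_{\rm low}<0$, delete instead the far end of this path, $o$ or $\omega$. Then $e_1\ge\alpha_-+(30\ell)^{-2}$, while $e_0\le\alpha_-$.

\emph{Part (b).} In the window both values of $\mu$ are non-negative. By (\ref{form}), $K'\ge\min(\alpha+\mu_{\rm in},\mu_{\rm out})$, and (\ref{gain}) gives the first claim. The lower bound on $e_0$ follows from (\ref{form}) and (\ref{pay}).

For the upper bound, take $\psi_w=(0,1,0)$ and $\chi=0$. Let $\psi$ fall linearly to zero over $1/\kappa$ steps along the entry and exit paths at $w_1$. At $\tau=1$ its energy is $v-g+2\kappa\le-2\kappa$, and its squared norm is at most $1/\kappa$. On its support, $K(\tau)\le K(1)+\alpha_+$.
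\end{proof}

We conclude from Lemmas \ref{strong}--\ref{ideal} that $\Delta\gtrsim1$ whenever $|\alpha|\ge200\kappa^2$. In the window, $\KK'\ge E_0+\gamma/2$, and so $E_2-E_0\ge\gamma/2$ by interlacing.

\section{The Gap at Resonance}
We now fix $\tau$ in the window and set $E=E_0(\tau)$. Here an error of size $\eta$ would swamp the gap, so we need an exact cancellation.

\subsection{Sums over Walks}
Define a symmetric matrix on $\G$ with non-negative entries,
\begin{equation}
W=\frac1{20}\Big[P(18-\tau H_B+E+\A)P+\sum_{m=2}^k\Sigma_m(E)\Big].
\end{equation}
By Lemma \ref{weak}, $20(1-W)$ is within $2^{-n}$ of (\ref{schur}), and within $2\eta$ of $K-E$. The norm of a non-negative symmetric matrix is its largest eigenvalue, so $1-\|W'\|\gtrsim1$.

The \emph{weight} of a walk is the product of the entries of $W$ along it. Each step changes at most $k$ bits. For $i,j\in\{1,2\}$, let $F_{ij}$ be the total weight of the non-empty walks from $w_i$ to $w_j$ which visit neither $w_1$ nor $w_2$ in between.

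We need a simple estimate for paths. Let $\Xi$ be the Laplacian of a path with $m$ vertices and zero boundary values beyond both ends, with edge weights $c_0,\ldots,c_m\in[1,2]$. Then $\Xi^{-1}(1,m)=(c_0c_m\sum_ic_i^{-1})^{-1}$. This entry is also $c_1\cdots c_{m-1}/\det\Xi$. Since $\mathrm{tr}\,\Xi^{-1}\le m^2$, adding $m^{-2}$ to the diagonal multiplies the determinant by at most $\mathrm e$. So
\begin{equation}\label{path}
(\Xi+m^{-2})^{-1}(1,m)\ge\frac1{4\mathrm e(m+1)} .
\end{equation}
Away from $o$ and $\omega$, the diagonal of $K(\tau)-E$ exceeds that of $K(1)$ by at most $1000\kappa^2\le(2L)^{-2}$. Thus (\ref{path}) bounds from below the resolvent of $K$ restricted to such a path, if $m\le2L$.

On the ring, $W\ge1-(K-E)/20$ entry by entry. So $20F_{12}$ is at least the end-to-end entry of the inverse of $K-E$ restricted to the bridge from $w_1$ to $w_2$. Cut this bridge just below its last branching. On functions of depth alone, the upper part is a path with edge weights 1 and 2, and each of its $2^n$ leaves carries a fraction $2^{-n/2}$ of the last amplitude. The accepted branch continues to $w_2$ as a simple path. Joining walks in these two pieces and using (\ref{path}) twice, we find
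\begin{equation}\label{tunnel}
F_{12}\gtrsim2^{-n/2}.
\end{equation}

Next consider the exact $2\times2$ Schur complement of $\KK-\mathcal E$ on $w_1,w_2$, for $E_0\le\mathcal E\le E_0+\gamma/4$. Its eigenvalues decrease with $\mathcal E$ at rates between 1 and $\poly(S)$. The lower one vanishes at $E_0$. The upper one vanishes at $E_1$ if $E_1$ is in this range, and otherwise stays positive. So their difference at $E_0$ is $\asymp\Delta$.

At $E_0$ this matrix is $20(1-F)$, up to an error $\lesssim2^{-n}$. The omitted terms are positive, and can only increase the magnitude of the off-diagonal entry. We now use the elementary fact that
\begin{equation}\label{absorb}
|d|\lesssim f\quad\Longrightarrow\quad|y+d|+f\asymp|y|+f .
\end{equation}
Together with (\ref{tunnel}), it gives
\begin{equation}\label{gapF}
\Delta\asymp|F_{11}-F_{22}|+F_{12}.
\end{equation}

\subsection{The Two Hubs Look Alike}
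For $j=1,2$, let $\NN_j$ consist of the legal configurations of three kinds, in which all tapes not mentioned are empty:
\begin{enumerate}
\item[(i)] $X_j$ is full, and one of $I_j$, $Z_j$ has between 0 and $\ell-k-1$ occupied columns;
\item[(ii)] $X_j$ is full, and $X_{j+1}$ has not entered its check block;
\item[(iii)] $X_{j-1}$ and $X_j$ are both non-empty.
\end{enumerate}
Its \emph{boundary} $\partial_j$ has three parts, each of polynomial size. The parts $\partial_j^{\rm in}$ and $\partial_j^{\rm out}$ are the configurations of kind (i) with at least $\ell-2k$ columns of $I_j$ and of $Z_j$, respectively. The part $\partial_j^{\rm ring}$ consists of those of kind (ii) in which $X_{j+1}$ has entered all of its input blocks with input $u_{j+1}$, and those of kind (iii) in which $X_j$ has entered no input block.

A step of $W$ from $\NN_j\setminus\partial_j$ ends in $\NN_j$. To see this, note that $k$ flips leave some column of every block untouched, so $X_j$ stays non-empty. If $X_j$ is not full after the step, then its partner is full, and only $X_{j-1}$ can have been close enough to full. If $X_{j+1}$ has entered its check block after the step, then it had entered all of its input blocks before, with the same input $u_{j+1}$. For $I_j$ and $Z_j$ the claim is immediate.

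Define a bijection $\sigma:\NN_1\to\NN_2$ as follows. It moves the pattern of occupied columns from each tape of index $j$ to the corresponding tape of index $j+1$. In doing so it adds $u_j\oplus u_{j+1}$ to the input bits written on $X_j$. It sends $w_1$ to $w_2$, and each part of $\partial_1$ to the corresponding part of $\partial_2$. The map $\sigma$ depends on the unknown $u^*$, and need not be a symmetry of $\HP$. The next lemma says that $k$ flips cannot detect this.

\begin{lemma}\label{hidden}
If $z\in\NN_1\setminus\partial_1$ and $y\in\NN_1$, then $W(z,y)=W(\sigma z,\sigma y)$.
\end{lemma}

\begin{proof}
We construct a bijection between sequences of at most $k$ flips starting at $z$ and at $\sigma z$, which preserves $\HP$ and legality after every flip. Identify columns, nets and controls with their images under $j\to j+1$. This leaves the form of $\HP$ unchanged, except that the permutation $\pi$ of a block is replaced by some $\tilde\pi$.

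Extend $z$ to $\hat z$ by completing its partly filled block, if there is one. Then $\hat z\in\NN_1$. Assign a bit $\delta$ to each net. If the net has an occupied port in $\hat z$, let $\delta$ be the sum modulo 2 of its values in $\hat z$ and $\sigma\hat z$. For an unoccupied input net of $X_j$, let $\delta$ be the corresponding bit of $u_j\oplus u_{j+1}$. For any other net, let $\delta=0$.

Every net with a grounded inlet has $\delta=0$. This needs checking only for the nets tested by check blocks. On $I_j$ and $Z_j$ these are unoccupied. On $X_j$ their values agree, because $\sigma$ sends the accepted input to the accepted input and rejected inputs to rejected inputs.

For each block, collect the bits $\delta$ of its ports into $\delta_{\rm in},\delta_{\rm out}\in\{0,1\}^3$, and define two permutations of its rails:
\begin{equation}
\rho_{\rm in}(\lambda)=\lambda\oplus\delta_{\rm in},\qquad \rho_{\rm out}(\lambda)=\tilde\pi^{-1}\big(\pi(\lambda)\oplus\delta_{\rm out}\big).
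\end{equation}
If the block has been entered in $z$, then both send its rail in $z$ to its rail in $\sigma z$.

Given a sequence of at most $k$ flips, find in each block the first column which the sequence never touches. Relabel the rails by $\rho_{\rm in}$ before this column, and by $\rho_{\rm out}$ after it. The untouched column is either empty throughout or holds its rail from $z$ throughout, so both permutations have the same effect on it. This relabeling sends $z$ to $\sigma z$. It depends only on which columns are touched, and it preserves that set. It is therefore a bijection on sequences of flips.

We check the energy. Any two consecutive columns of a block are relabeled by one permutation, so $\sum'$ in (\ref{U1}) is unchanged. All port values in a net are shifted by the same $\delta$, which is 0 if the net is grounded. So the last two sums in (\ref{U1}) are unchanged. Every other term of $\HP$ depends only on the counts $\nu_t$ and the controls.

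Finally, suppose that the sequence ends at $y\in\NN_1$. Its image is legal and has the same occupied columns as $\sigma y$, so we only need to compare input bits. These are shifted by $\delta$. By definition, this is the correct shift unless the net is occupied in $\hat z$ only at a guide block, in which case $\delta=0$. In $\NN_1$ this can happen for $X_0$, where the correct shift is $u_0\oplus u_1=0$. It can also happen for $X_2$, but only when $X_2$ is empty, and then its input blocks are more than $k$ flips away. So the image ends at $\sigma y$.
\end{proof}

\subsection{The Detuning}
Let $p(y)$ be the weight of the walks from $w_1$ which first reach $\partial_1$ at $y$, without returning to $w_1$. By Lemma \ref{hidden}, this equals the corresponding weight from $w_2$ to $\sigma y$. The closed walks which never reach the boundary also have equal total weight at the two hubs. We cut every other closed walk at its first and last visits to the boundary, and obtain
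\begin{equation}\label{detune}
F_{11}-F_{22}=\sum_{y,z\in\partial_1}p(y)\,\big[\Gamma(y,z)-\Gamma(\sigma y,\sigma z)\big]\,p(z),\qquad\Gamma=(1-W')^{-1}.
\end{equation}
All entries of $p$ and $\Gamma$ are $\lesssim1$. Let $p_{\rm in}$, $p_{\rm out}$ and $p_{\rm ring}$ be the sums of $p$ over the three parts of the boundary. We estimate their contributions in turn.

First, $p_{\rm ring}\lesssim F_{12}$. If $y\in\partial_1^{\rm ring}$ is of kind (ii), it is joined to $w_2$ by an unbranched path with at most $2L$ vertices. Continuing along this path and using (\ref{path}) gives $F_{12}\gtrsim p(y)$. If $y$ is of kind (iii), then $\sigma y$ is joined to $w_1$ by such a path, and so $F_{12}=F_{21}\gtrsim p(y)$.

Second, $p_{\rm high}\lesssim2^{-n}$. By Lemma \ref{ideal}(b), the restriction of $W$ to the first $\ell$ vertices of the high-side path at $w_1$ has norm at most $1-\kappa^2/20$. A walk which reaches the boundary on this side spends at least its last $\ell/k-5$ steps there. This suffices, since $\kappa^2\ell/(20k)\ge n$.

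Third, when $y$ and $z$ both lie on the low side, the bracket in (\ref{detune}) has a fixed sign and magnitude $\gtrsim1$. Replacing $\Gamma$ by $20(K'-E)^{-1}$ changes it by $\mathrm O(\eta/\gamma^2)$, which is negligible for large $R$. After this replacement we are comparing walks on a stub with walks on a long path, whose first $\ell$ vertices are a copy of the stub. The difference is the weight of the walks from $y$ to $z$ which visit vertex $\ell+1$. Both $y$ and $z$ lie within $2k+1$ steps of that vertex, so (\ref{path}) shows that this weight is $\gtrsim1$, independently of $R$.

It follows that $F_{11}-F_{22}$ is a term of magnitude $\asymp p_{\rm low}^2$, plus an error $\lesssim F_{12}$. By (\ref{tunnel}), (\ref{absorb}) and (\ref{gapF}), throughout the window,
\begin{equation}\label{final}
\Delta\asymp p_{\rm in}^2+p_{\rm out}^2+F_{12}\gtrsim2^{-n/2}.
\end{equation}

\subsection{The Running Time}\label{secend}
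Every term in (\ref{final}) is built from sums of positive weights, and this forces $\Delta$ to change slowly. Since $1-\|W'\|\gtrsim1$, there is $m=\poly(S)$ such that walks with more than $m$ steps contribute at most $2^{-n}$ to each of $p_{\rm in}$, $p_{\rm out}$ and $F_{12}$.

Expand the remaining weights into products of at most $mk$ factors. Each factor is a constant, or $18-\tau H_B+E$, or $(2+\tau\HP-E)^{-1}$. The quantities $18-\tau H_B+E$ and $2+\tau\HP-E$ which occur are at least 1, and $|\mathrm dE_0/\mathrm d\tau|\le\|\HP\|$. So, within the window, changing $\tau$ by at most $1/(4mk\|\HP\|)$ changes each product by a factor of at most 2. By (\ref{final}), it changes $\Delta$ by a factor $\lesssim1$. Starting from a point with $|\alpha|\ge200\kappa^2$ the same conclusion is immediate, because $\Delta\gtrsim1$ there.

We now return to $H(s)$. For $1-s\ge1/(16N)$, its level spacings are those of $\KK$ up to a polynomial factor. For $1-s\le1/(16N)$, its gap is at least $s/2-2N(1-s)\ge\frac14$. Thus all three conditions (\ref{three}) hold, with $B=\poly(S)$ and $\Delta_*\gtrsim2^{-n/2}$. This proves part (b) of Theorem \ref{main}, and Lemma \ref{adiabatic} gives part (c).

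\section{Applications}
\subsection{Problems with Many Solutions}
To prove Corollary \ref{many}, we isolate a solution by pairwise independence, following Valiant and Vazirani \cite{vv}. Let $p'\ge p$ be the true fraction of accepted inputs. If $p'>\frac14$, a few random guesses suffice. Otherwise there is $m\le\min(n,\log(1/p))$ for which $\mu=2^mp'$ lies in $(\frac14,\frac12]$.

Compose the circuit with a uniformly random affine map $\{0,1\}^m\to\{0,1\}^n$. The images of distinct points are uniform and pairwise independent. So the new circuit accepts exactly one input with probability at least $\mu-\mu^2\ge\frac3{16}$. In that case Theorem \ref{main} finds it in time $2^{m/2}\poly(S)$. We try each $m$ a constant number of times, and check every answer classically.

\subsection{NP Problems}
Taking $p=2^{-n}$ solves any NP problem with $n$-bit witnesses in time $2^{n/2}$, up to a polynomial factor. This includes satisfiability with $n$ variables, exact cover with $n$ sets, and binary integer linear programming with $n$ unknowns. Optimization versions follow by binary search.

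The randomized strong exponential time hypothesis (SETH) \cite{ip} implies that no classical algorithm solves satisfiability in time $2^{(1-\epsilon)n}\poly(S)$, for any $\epsilon>0$. Under this hypothesis, the standard protocol has half the exponent of the best classical algorithm.

We may also apply Corollary \ref{many} to the random bits of a classical algorithm, as Ambainis did in the circuit model \cite{ambainis}. For example, Sch\"oning's polynomial time walk solves a satisfiable 3SAT instance with probability at least $(3/4)^n/\poly(n)$ \cite{schoning}. This gives Ising formulations of 3SAT with total annealing time $\mathrm O(1.155^n)$.

\subsection{Easy Problems}
In the $r$-orthogonal vectors problem, we are given $r$ lists of $m$ binary vectors of length $\lceil\log m\rceil^2$. We must choose one vector from each list so that their coordinatewise product is zero. For fixed $r\ge2$ this problem is in P, and SETH implies that it needs classical time $m^{r-\mathrm o(1)}$ \cite{williams,vvw}.

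A witness has $r\lceil\log m\rceil$ bits, and is checked by a circuit of size $m^{1+\mathrm o(1)}$. Corollary \ref{many} therefore solves the problem in time $\mathrm O(m^{r/2+c'})$, including the time to compute the couplings, where $c'$ does not depend on $r$. For $r>2c'$, this answers Lucas's question about problems in P affirmatively, assuming SETH.

\section{Conclusions}
We have shown that AQO needs neither many-body interactions nor a tailored schedule to obtain Grover's speedup. For a problem with a unique $n$-bit witness, a suitable Ising formulation has gap at least $2^{-n/2}/\poly$, and a linear ramp follows its ground state in time $2^{n/2}\poly$. A quantum circuit can simulate the ramp with an overhead polynomial in $S$. A smaller exponent in Theorem \ref{main}(c) would therefore improve on Grover's algorithm for general circuit satisfiability.

Our formulations use far more spins than those of \cite{lucas}. The extra spins are what keep the two wells in resonance. It remains open how small this overhead can be made, and whether the same ground-state evolution can be achieved on a two-dimensional lattice.

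\begin{thebibliography}{99}
\bibitem{farhi} E. Farhi, J. Goldstone, S. Gutmann and M. Sipser. Quantum computation by adiabatic evolution. arXiv:quant-ph/0001106.
\bibitem{lucas} A. Lucas. Ising formulations of many NP problems. \emph{Front. Phys.} 2, 5 (2014).
\bibitem{grover} L. K. Grover. Quantum mechanics helps in searching for a needle in a haystack. \emph{Phys. Rev. Lett.} 79, 325 (1997).
\bibitem{roland} J. Roland and N. J. Cerf. Quantum search by local adiabatic evolution. \emph{Phys. Rev. A} 65, 042308 (2002).
\bibitem{vandam} W. van Dam, M. Mosca and U. Vazirani. How powerful is adiabatic quantum computation? \emph{FOCS} (2001).
\bibitem{albash} T. Albash and D. A. Lidar. Adiabatic quantum computation. \emph{Rev. Mod. Phys.} 90, 015002 (2018).
\bibitem{braida} A. Braida, S. Chakraborty, A. Chaudhuri, J. Cunningham, R. Menavlikar, L. Novo and J. Roland. Unstructured adiabatic quantum optimization: optimality with limitations. arXiv:2411.05736.
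\bibitem{hen} I. Hen. Realizable quantum adiabatic search. arXiv:1612.06012.
\bibitem{yan} B. Yan and N. A. Sinitsyn. An adiabatic oracle for Grover's algorithm. arXiv:2207.05665.
\bibitem{aharonov} D. Aharonov, W. van Dam, J. Kempe, Z. Landau, S. Lloyd and O. Regev. Adiabatic quantum computation is equivalent to standard quantum computation. \emph{SIAM J. Comput.} 37, 166 (2007).
\bibitem{bh} S. Bravyi and M. Hastings. On complexity of the quantum Ising model. \emph{Commun. Math. Phys.} 349, 1 (2017).
\bibitem{ghv} A. Gily\'en, M. B. Hastings and U. Vazirani. (Sub)exponential advantage of adiabatic quantum computation with no sign problem. \emph{STOC} (2021).
\bibitem{leng} J. Leng, K. Wu, X. Wu and Y. Zheng. (Sub)exponential quantum speedup for optimization. arXiv:2504.14841.
\bibitem{zheng} Y. Zheng. Vanilla adiabatic quantum optimization can have subexponential advantage. arXiv:2611.24035.
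\bibitem{altshuler} B. Altshuler, H. Krovi and J. Roland. Anderson localization makes adiabatic quantum optimization fail. \emph{PNAS} 107, 12446 (2010).
\bibitem{kitaev} A. Kitaev, A. Shen and M. Vyalyi. \emph{Classical and Quantum Computation}. AMS (2002).
\bibitem{bbt} S. Bravyi, A. J. Bessen and B. M. Terhal. Merlin-Arthur games and stoquastic complexity. arXiv:quant-ph/0611021.
\bibitem{childs} A. M. Childs and J. Goldstone. Spatial search by quantum walk. \emph{Phys. Rev. A} 70, 022314 (2004).
\bibitem{dickson} N. G. Dickson. Elimination of perturbative crossings in adiabatic quantum optimization. \emph{New J. Phys.} 13, 073011 (2011).
\bibitem{cfi} J.-Y. Cai, M. F\"urer and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12, 389 (1992).
\bibitem{jrs} S. Jansen, M.-B. Ruskai and R. Seiler. Bounds for the adiabatic approximation with applications to quantum computation. \emph{J. Math. Phys.} 48, 102111 (2007).
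\bibitem{toffoli} T. Toffoli. Reversible computing. \emph{ICALP} (1980).
\bibitem{vv} L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theor. Comput. Sci.} 47, 85 (1986).
\bibitem{ip} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{J. Comput. Syst. Sci.} 62, 367 (2001).
\bibitem{ambainis} A. Ambainis. Quantum search algorithms. \emph{SIGACT News} 35(2), 22 (2004).
\bibitem{schoning} U. Sch\"oning. A probabilistic algorithm for $k$-SAT and constraint satisfaction problems. \emph{FOCS} (1999).
\bibitem{williams} R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theor. Comput. Sci.} 348, 357 (2005).
\bibitem{vvw} V. Vassilevska Williams. On some fine-grained questions in algorithms and complexity. \emph{Proc. ICM} (2018).
\end{thebibliography}

\end{document}
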